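# Structured Bandits with Compensation: A Threshold at $\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with compensation, a controller pays myopic players to pull arms other than the one they believe best. For the classical multi-armed bandit, the compensation needed has the same order as the regret. We determine how far this holds for an arbitrary model class $\mathcal M$ when players act on a maximum-likelihood fit. The setting covers structured bandits, contextual bandits and episodic reinforcement learning.

Let $R$ be the regret achievable in $T$ steps when the controller pulls the arms itself. If $R\ge\sqrt T$, then regret plus compensation is $O(R\log T\log(|\mathcal M|T))$ for every class, and the factor $\log|\mathcal M|$ is necessary. Below $\sqrt T$ the principle fails. For $R\le\rho\le(RT)^{1/3}$, keeping the regret below $\rho$ with probability $1-1/\mathrm{polylog}\,T$ takes compensation $RT/\rho^2$. Up to factors polylogarithmic in $|\mathcal M|$ and $T$, this amount suffices for every class and is necessary for some. In particular, a problem with bounded regret can require almost linear compensation. For Bayesian players with a common prior there is no such threshold.

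## 1 Introduction

A structured bandit is a game of $T$ steps between a controller and an unknown model from a known class. In each step an arm is pulled, and the model returns a reward, possibly with side information. Because the class links the arms, one pull can reveal much about other arms. Performance is measured by regret, the reward lost relative to the best arm.

In many applications the arms are pulled by short-term players, who choose what looks best on the public history and must be paid to do anything else. Wang and Huang (2018) studied this problem for independent arms. They showed that logarithmic regret can be obtained with logarithmic compensation, and that this order cannot be improved. Later work found compensation of the same order as regret in linear and Lipschitz bandits. This suggests a general principle: incentivizing exploration costs about as much as exploring.

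As an example, consider a marketplace that publishes a fitted quality model for its products. Customers buy the product with the best prediction unless they get a discount. The marketplace may already have a good exploration algorithm for its model class. It would like to know whether that alone guarantees an affordable discount policy.

The difficulty is that regret is measured against one fixed model, while compensation is measured against a fit that changes over time. Suppose that arms $1,2,\dots$ are tested in order, and that model $j$ says arm $j$ is worthless. An algorithm that stops at the first worthless arm loses $O(1)$ in every model. But if the $j$-th player believes model $j$, which the data have not yet contradicted, then every step must be paid for.

The controller can limit this effect by drawing many consecutive arms from one distribution. It then reacts more slowly, and its regret grows. We determine the resulting trade-off in the worst case over all model classes.

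### 1.1 Related works

Frazier et al. (2014) characterized the trade-off between reward and payments for Bayesian players with discounting. In the frequentist setting, compensation bounds have been proved one class at a time:

- independent arms (Wang and Huang, 2018), also with biased feedback (Liu et al., 2020);
- linear models (Kannan et al., 2017; Agrawal and Tulabandhula, 2020; Wang et al., 2021);
- Lipschitz models (Chakraborty et al., 2025).

To our knowledge, no bound for general classes was known, nor any class with an observed player estimate in which compensation must be polynomially larger than the minimax regret.

Without payments, greedy players can fail to learn (Banihashem et al., 2023). Slivkins et al. (2025) characterize this failure for general finite classes, including maximum-likelihood players. Our results bound the price of preventing it. A separate line of work creates incentives by withholding information. It has black-box reductions whose cost depends on the prior (Mansour et al., 2015; Sellke and Slivkins, 2021).

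We use the general decision-making model of Foster et al. (2021), and we borrow several ideas.

- Simulating an algorithm on a reference model, truncating the simulation, restarting, and localizing the optimal value all appear in work on the decision-estimation coefficient (Foster et al., 2021, 2023; Glasgow and Rakhlin, 2023).
- Our reference model combines halving (Littlestone, 1988) with the metric median (Minsker, 2015; Hsu and Sabato, 2016).
- The square-root likelihood martingale is standard (e.g., Zhang, 2006), and the term "certificate" follows Dann et al. (2019).

Foster et al. (2024) show how to turn offline fits into good online predictions. That does not solve our problem, because the controller cannot replace the fit that the players use.

### 1.2 Our contributions

1. We construct classes with regret bound $R$ in which regret $\rho$ requires compensation $\tilde\Omega(RT/\rho^2)$, even for exact maximum-likelihood players (Theorem 1). Thus the principle above is false.

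2. For Bayesian players with a common prior, we show that it is true in every class (Theorem 2).

3. For exact or approximate maximum-likelihood players, we show that it is true in every class once $R\ge\sqrt T$ (Theorem 3). The linear dependence on $\log|\mathcal M|$ is optimal (Proposition 2).

4. For $R<\sqrt T$, we match the lower bound along the curve $R\le\rho\le(RT)^{1/3}$ (Theorem 4).

The table gives the worst case over classes, ignoring factors polylogarithmic in $|\mathcal M|$ and $T$. In its first row, regret is bounded with probability $1-1/\mathrm{polylog}\,T$.

| | Bayesian players | Maximum likelihood, $R\ge\sqrt T$ | Maximum likelihood, $R<\sqrt T$ |
|---|---|---|---|
| Compensation for regret about $R$ | at most $R$ | at most $R$ | $T/R$ |
| Least regret plus compensation | $R$ | $R$ | $(RT)^{1/3}$ |

## 2 Model and notations

There is a finite set of arms, of any size, and a finite class $\mathcal M$ of models. A model $M$ assigns to each arm $a$ a feedback density $M_a$ and a mean reward $\mu_M(a)\in[0,1]$. Write $\mu_M^*=\max_a\mu_M(a)$ and $\Delta_M(a)=\mu_M^*-\mu_M(a)$. Let $h$ be the Hellinger distance, $h^2(P,Q)=1-\int\sqrt{PQ}$. Our only assumption is that rewards are visible in the feedback:
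$$|\mu_M(a)-\mu_N(a)|\le 3\,h(M_a,N_a).\tag{1}$$
This holds whenever the feedback contains a reward in $[0,1]$. It also holds for *Gaussian classes*, in which the feedback is the mean plus standard normal noise. In contextual bandits and reinforcement learning, an arm is a policy.

For a distribution $p$ on arms, put
$$\Delta_M(p)=\sum_ap(a)\Delta_M(a),\qquad d_p(M,N)=\sum_ap(a)h^2(M_a,N_a).$$
The function $\sqrt{d_p}$ satisfies the triangle inequality.

The true model is $F\in\mathcal M$, and the horizon is $T\ge3$. Let $\mathcal L_t(M)$ be the likelihood of the first $t-1$ feedbacks. A model $M$ is *$\beta$-plausible* at time $t$ if $\mathcal L_t(M)\ge e^{-\beta}\max_N\mathcal L_t(N)$.

Player $t$ arrives with a belief $\pi_t$ on $\mathcal M$ and values arm $a$ at $\hat\mu_t(a)=\sum_M\pi_t(M)\mu_M(a)$. We consider three kinds of players.

- *ML players* believe one maximizer of $\mathcal L_t$, chosen by any rule.
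- *$\beta$-plausible players* hold any belief supported on $\beta$-plausible models. They include ML players, and they may differ from one another.
- *Bayesian players* hold the posterior of a common prior $\pi$.

The controller sees $\pi_t$, chooses a distribution $p_t$, and draws $a_t\sim p_t$. It pays the least amount $c_t$ that makes $a_t$ optimal for the player, who then pulls $a_t$. We define
$$r(T)=\sum_{t\le T}\Delta_F(a_t),\qquad Reg(T)=\mathbb E\,r(T),\qquad Com(T)=\mathbb E\sum_{t\le T}c_t .$$
The class *has regret bound* $R\ge1$ if some algorithm $\mathsf A$, pulling the arms itself, has $Reg(T)\le R$ under every model.

**Infinite classes.** Suppose rewards lie in $[0,1]$, and every $M\in\mathcal M$ has some $M'$ in a finite subclass with $M_a\le(1+1/T)M'_a$ for all $a$. Replacing $M$ by $M'$ changes gaps by at most $2/T$ and $\beta$ by at most one. Every history is at most $e$ times as likely under $M$ as under $M'$. So Theorems 3 and 4 extend to such classes, up to constants.

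For independent Bernoulli arms, the grid of step $1/(T+1)$ is such a subclass, and ML players use empirical means. This is the model of Wang and Huang (2018), whose specialized bounds are sharper in that case.

The main text gives proof sketches. Full proofs are in the supplementary material.

## 3 Compensation lower bound

The following fact holds because a maximum of averages is at most the average of the maxima.

**Fact 1.** $c_t=\max_a\hat\mu_t(a)-\hat\mu_t(a_t)\le\sum_M\pi_t(M)\Delta_M(a_t)$.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $R\ge1$ be an integer and let $R\le\rho\le(cRT/\log T)^{1/3}$. Then there is a class with Bernoulli rewards, regret bound $R$ and $\log|\mathcal M|=O(\log^2T)$ on which, with ML players, every policy satisfying*
$$\Pr[r(T)>\rho]\le c/\log^2T\quad\text{under every model}$$
*has, under some model,*
$$Com(T)\ge\frac{c\,RT}{\rho^2\log T}.$$

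By Markov's inequality, the theorem covers every policy with $Reg(T)\le c\rho/\log^2T$. Taking $R=1$ gives classes with minimax regret at most one in which polylogarithmic regret costs compensation $T/\mathrm{polylog}\,T$. Taking $\rho$ as large as allowed gives $Reg(T)+Com(T)=\tilde\Omega((RT)^{1/3})$ for every policy.

**Proof Sketch:** The arms lie on a line, and each occasionally emits a signal that reveals its status. Any odd arm may be slightly better than the others, so a low-regret policy must test most of them. This takes about $RT/\rho$ pulls.

Model $j$ says that all arms beyond $j$ are worse by $\eta\approx1/\rho$. Testing in order is safe under every model. Refuting model $j$ in advance takes $\eta^{-2}$ pulls beyond $j$, which risks regret above $\rho$. So if the players always believe the first model not yet refuted, the tests cost $\eta\cdot RT/\rho$ in total.

The main obstacle is that the controller can steer an exact maximizer by optional stopping. We prevent this by letting model $j$ overfit signals from $O(\log T)$ checkpoints before $j$, placed as in a Fenwick (1994) tree. Obtaining a checkpoint's signal out of order then costs at least as much as testing the arms it covers. $\Box$

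For approximate least-squares players, the same bound holds with no side information.

**Proposition 1.** *Let $T$ be large and $1\le R\le\rho\le(RT)^{1/3}$. There is a Gaussian class with $|\mathcal M|\le T$ and regret bound $O(R\log T)$, and there are $O(\log T)$-plausible players, such that $Reg(T)\le\rho$ under every model implies $Com(T)=\Omega(RT/\rho^2)$ under some model.*

Above the threshold, a factor $\log|\mathcal M|$ cannot be avoided.

**Proposition 2.** *Let $d$ be an integer with $\max\{5,\log T\}\le d\le\sqrt T$. There is a class with $\log|\mathcal M|=O(d)$ and regret bound $O(\sqrt T\log T)$ on which, with ML players, every policy has $Reg(T)+Com(T)=\Omega(d\sqrt T)$ under some model.*

## 4 Compensation upper bound

We give three policies. Each is built from an arbitrary algorithm $\mathsf A$ with regret bound $R$, extended in any way beyond its horizon. All bounds hold for every $F\in\mathcal M$, with universal constants.

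### 4.1 The restart policy

We begin with Bayesian players.

> **Algorithm 1: The restart policy**
> 1. Start a fresh run of $\mathsf A$, and pay the players to follow it.
> 2. When the sum of $\sum_M\pi_t(M)\Delta_M(a_t)$ over the current run exceeds $2R$, go to line 1.

**Theorem 2.** *With Bayesian players, Algorithm 1 has*
$$Reg(T)+Com(T)\le(3R+1)\left(3+\log_2\frac1{\pi(F)}\right).$$

**Proof Sketch:** Under the prior, each run is restarted with probability at most $1/2$. A fixed model inflates probabilities by at most $1/\pi(F)$. So there are only about $\log_2(1/\pi(F))$ runs. $\Box$

### 4.2 The median policy

We turn to $\beta$-plausible players. Put
$$L=\beta+2\log(|\mathcal M|T),$$
and let $\mathcal C_t$ be the set of $L$-plausible models. The *certificate* at time $t$ is $\chi_t=\max_{M\in\mathcal C_t}\Delta_M(p_t)$. The controller can compute it, and by Fact 1 it bounds the expected payment.

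Given weights $w$ on $\mathcal M$, their *median* $Q$ is defined arm by arm. For arm $a$, choose $M\in\mathcal M$ minimizing $\sum_Nw(N)h(M_a,N_a)$, and set $Q_a=M_a$ and $\mu_Q(a)=\mu_M(a)$. The median need not belong to $\mathcal M$. Given a value $v$, the *deviation* of a list of arms is the sum of $|v-\mu_Q(a)|$ over the list.

> **Algorithm 2: The median policy**
>
> For stages $n=1,2,4,\dots$, repeat the following phase $K=\lceil30000L\rceil$ times.
> 1. Let $Q$ be the median of $w_t\propto\sqrt{\mathcal L_t}$. Let $v=\mu_M^*$ for a maximizer $M$ of $\mathcal L_t$.
> 2. Consider $\mathsf A$ simulated on $Q$, stopped after $n$ steps or once its deviation exceeds $160(R+\sqrt n)$. Let $p(a)$ be proportional to its expected number of pulls of $a$.
> 3. Draw arms from $p$ for $n$ steps. End the phase early once its certificates sum to more than $b_n=600(R+\sqrt{Ln})$.

**Theorem 3.** *With $\beta$-plausible players, Algorithm 2 has*
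$$Reg(T)+Com(T)=O\big(LR\log T+L\sqrt T\big).$$

**Proof Sketch:** If $Q$ is far from $F$ on $p$, then so is a quarter of the weight, and the weight of $F$ grows. This happens in only $O(L)$ phases.

In the other phases the simulation behaves as it would under $F$, so $p$ is nearly optimal. Since $p$ is fixed during the phase, after $s$ steps every plausible model predicts its reward to within $O(\sqrt{L/s})$. Hence these phases run to completion. They also show that all plausible models have nearly the same optimal value, which is what the next stage needs. $\Box$

### 4.3 The windowed policy

Below the threshold, the term $\sqrt T$ in Theorem 3 is too large. The third policy follows many simulated runs in parallel, one short window at a time. Given $\rho$ and $\delta$, let $n$ be the largest power of two not exceeding $\rho^2$, and put
$$W=\lfloor RT/\rho^3\rfloor,\qquad J=\lceil600L\rho/R\rceil,\qquad\lambda=\lceil2560L^2/\delta\rceil,\qquad\mathcal V_t=\bigcap_{s\le t}\mathcal C_s .$$

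> **Algorithm 3: The windowed policy**
> 1. Run Algorithm 2 through stage $n$. Fix $v=\mu^*_M$ for a maximizer $M$ of $\mathcal L_t$.
> 2. Start an epoch. Let $Q$ be the median of the uniform weights on $\mathcal V_t$.
> 3. Simulate $J$ independent runs of $\mathsf A$ on $Q$, each for $W$ windows of $n$ steps. Kill a run once its deviation within one window exceeds $200\rho$. Let the block $B_k$ be the multiset of arms in the $k$-th windows of all runs.
> 4. For $k=1,\dots,W$, draw arms uniformly from $B_k$ for $\lambda|B_k|$ steps.
> 5. Whenever $|\mathcal V_t|$ falls to at most $3/4$ of its value at the start of the epoch, go to line 2. If $\mathcal V_t$ is empty, or the blocks run out without such a fall, pull arbitrary arms.

**Theorem 4.** *Let $R\le\rho\le(RT)^{1/3}$ and $0<\delta<1$. With $\beta$-plausible players, Algorithm 3 has*
$$Reg(T)+Com(T)=O\!\left(\frac{L^4}{\delta}\cdot\frac{RT}{\rho^2}\right),$$
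*and $r(T)=O(L^4\rho/\delta^2)$ with probability at least $1-\delta$. For Gaussian classes and $\delta=1/2$, it also has $Reg(T)=O(L^4\rho)$.*

With $\delta=c/\log^2T$ this matches Theorem 1. For Gaussian classes it matches Proposition 1 in expectation. With $\rho=(RT)^{1/3}$ it gives expected total cost $O(L^4(RT)^{1/3})$ for every class with $R\le\sqrt T$.

**Proof Sketch:** There are $O(L)$ epochs, and within an epoch every plausible model is close to $Q$ on the data.

Fix such a model. While a simulated run resembles a run under this model, the model loses $O(R)$ on it in expectation, hence $\tilde O(\rho)$ on all $J$ runs. Only $O(L)$ runs cease to resemble it, and the kill rule limits each of them to a loss of about $\rho$ per window.

The players can switch models in every block, so compensation is $\tilde O(W\rho)$. The true model does not switch, and it pays $\tilde O(\rho)$ only once per epoch. $\Box$

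## 5 Conclusion

Compensation is comparable to regret in every class with regret at least $\sqrt T$, and in every class when players share a prior. For maximum-likelihood players below $\sqrt T$, the worst-case trade-off is $\text{compensation}\times\text{regret}^2\approx RT$.

Our lower bounds use classes built for the given parameters, so particular classes can be cheaper. Our policies are not computationally efficient, and we have not optimized the power of $L$ in Theorem 4. Outside Gaussian classes, the bound $\tilde O(\rho)$ on regret is proved only in probability. Whether it holds in expectation remains open.

# Supplementary Material

Lemmas are proved at the end of the section in which they are stated. We use Ville's inequality throughout: a nonnegative supermartingale started at $z$ ever exceeds $x$ with probability at most $z/x$. The lower bounds also use the following fact.

**Fact 2.** Change the mean rewards of $F$ on some set of arms. Let $Y_t$ be the resulting likelihood ratio of the rewards in the first $t$ steps, and let $n_t$ count the pulls in that set. Suppose the reciprocal of each factor of $Y_t$ has expectation at most $e^x$ under $F$. Then $Y_t$ and $Y_t^{-1}e^{-xn_t}$ are supermartingales under $F$. Hence, by Cauchy–Schwarz, for any event $O$ and any stopping time $\tau\le T$ with $n_\tau\le m$,
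$$\Pr\nolimits_F[O]^2\le e^{xm}\,\mathbb E_F[Y_\tau\mathbb I_O].$$
For $\eta\le1/4$, direct computation gives the following valid values of $x$:

- $x=8\eta^2$ for a Bernoulli mean changed from $1/2$ to $1/2\pm\eta$;
- $x=22\eta^2$ for a Bernoulli mean changed from $1/2-\eta$ to $1/2+\eta$;
- $x=\eta^2$ for a Gaussian mean shifted by $\eta$.

## A Proof of Theorem 1

**Parameters.** Let $b$ be the least power of two exceeding $32\rho/R$, so that $b\ge64$ and $bR\le64\rho$. Put
$$\eta=\frac1{bR},\qquad w=bR^2,\qquad m=\frac{(bR)^2}{16},\qquad\varepsilon=\frac{4\rho}T .$$
Then $m$ is an even integer, and
$$\eta w=R,\qquad\eta m/2>\rho,\qquad8\eta^2m=1/2,\qquad m/w=b/16.$$
The hypothesis gives $\rho^2\le cT$. So for small $c$ we have $8\varepsilon^2T\le1/2$ and $w\varepsilon\le R$.

Let $k$ be the largest integer with $k2^{k-1}w\varepsilon\le R$, and let $n=2^{k-1}$. Then $n\le T/256$ and $k\le\log_2T$. By maximality,
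$$\frac nb\ge\frac{RT}{2^{16}k\rho^3}.\tag{2}$$
In particular $n\ge b$ for small $c$. We also take $c$ small enough that $c/\log^2T\le\delta_0:=1/(512\log_2^2T)$.

**Arms.** The arms are $0,1,\dots,2^k-1$. For $u\ge1$, let $\omega(u)$ be the largest power of two dividing $u$. We say that $u$ *covers* the interval $(u-\omega(u),u]$. Note that $\sum_u\omega(u)=kn$.

For $1\le j\le2^k$, let $S(j)$ be the set of nonzero numbers obtained from $j-1$ by zeroing its lowest $i$ bits, for $i\ge0$. The intervals covered by the members of $S(j)$ partition $[1,j-1]$. Also $|S(j)|\le k$ and $S(j+1)\subseteq S(j)\cup\{j\}$.

Let $P(j)$ consist of the arms above $j$, together with $j$ itself if $j$ is odd. These sets decrease as $j$ grows.

**Models.** The feedback consists of a Bernoulli reward, a signal, and a tag in $\{1,\dots,Z\}^k$, where $Z=T^7$. The reward is independent of the other two parts.

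- In $F$, all means are $1/2$ and tags are uniform. Arm $u\ge1$ signals *clear* with probability $1/(w\omega(u))$ and is silent otherwise. Arm $0$ is always silent.
- For odd $j$, the model $G_j$ differs from $F$ only at arm $j$. That arm has mean $1/2+\varepsilon$ and signals *good* in place of *clear*.
- For $1\le j<2^k$ and $\theta\in\{1,\dots,Z\}^k$, the model $M_{j,\theta}$ differs from $F$ in three ways. Arms in $P(j)$ have mean $1/2-\eta$. Arm $j$ signals *bad* in place of *clear*. The tags are tilted as follows.

Write $S(j)=\{u_1,\dots,u_q\}$. Tag coordinate $i\le q$ is *active* in a feedback that is a *clear* signal from arm $u_i$. Coordinates $i>q$ are always active. Given the signal, the coordinates are independent. An active coordinate is set to $\theta_i$ with probability $\xi=1/(kT)$ and is uniform otherwise. An inactive coordinate is uniform.

Clearly $\log|\mathcal M|=O(\log^2T)$.

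**The regret bound.** Pull arms $1,2,\dots$ in order, each until it signals. After *good*, stay at that arm. After *bad*, or after the last arm, stay at arm $0$. The expected regret is $0$ under $F$, at most $\eta w=R$ under $M_{j,\theta}$, and at most $\varepsilon wkn\le R$ under $G_j$.

**The frontier.** From now on the true model is $F$. An arm is *cleared* once it has signalled *clear*. Let $J_t$ be the largest $j\le2^k$ such that all of $S(j)$ is cleared before step $t$. It is nondecreasing in $t$. If $J_t<2^k$, then $J_t$ itself is not cleared, because $S(j+1)\subseteq S(j)\cup\{j\}$.

Call step $t$ a *forward pull* if $a_t\in P(J_t)$. Since the sets $P(j)$ decrease, every earlier pull of an arm in $P(J_t)$ was also forward.

**Lemma 1.** *With probability at least $1-1/T$, the following holds. Every forward pull at a time $t\ge2$, preceded by fewer than $m$ pulls in $P(J_t)$, has $c_t=\eta$.*

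**Lemma 2.** *Let $j$ be an odd arm that is cleared before time $t$ or satisfies $j<J_t$. Then $j$ is covered by an arm that signalled clear on a forward pull before time $t$.*

**What low regret implies.** For odd $j$, let $A_j$ be the event that arm $j$ is always silent and is pulled at most $T/2$ times. On $A_j$ the regret under $G_j$ is at least $2\rho$, so $\Pr_{G_j}[A_j]\le\delta_0$. On $A_j$ only rewards contribute to the likelihood ratio. Fact 2 therefore gives
$$\Pr\nolimits_F[A_j]\le\sqrt{2\delta_0}.\tag{3}$$

For even $j\ge2$, let $O_j$ be the event that $m/2$ pulls of arms above $j$ occur before $j$ has signalled. On $O_j$ the regret under $M_{j,\theta}$ is at least $\eta m/2>\rho$. So $O_j$ has probability at most $\delta_0$ under that model. The tags contribute a factor of at least $(1-\xi)^{kT}\ge1/4$ to the likelihood ratio. Fact 2, stopped at the $(m/2)$-th pull above $j$, gives
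$$\Pr\nolimits_F[O_j]\le\sqrt{8\delta_0}.\tag{4}$$

**The cost of one segment.** Fix a multiple $u$ of $2b$ with $0\le u<2^k$. The segment $(u,u+2b)$ contains $b$ odd arms. Call a forward pull *relevant* if its arm is above $u$. Let $\Psi$ be the sum of $\omega(a_t)$ over those of the first $m$ relevant pulls that signal *clear*.

Each of the following events has probability at least $7/8$.

1. $\Psi<b/2$. Each relevant pull contributes $1/w$ in expectation, so $\mathbb E\Psi\le b/16$.
2. At least $b/2$ odd arms of the segment are cleared by the end. At most one arm is pulled more than $T/2$ times, so by (3) the expected number not cleared is at most $b\sqrt{2\delta_0}+1\le b/16$.
3. No $O_j$ with $j\in S(u+1)$ occurs. These $j$ are even, so (4) applies, and $k\sqrt{8\delta_0}\le1/8$.

With probability at least $1/2$, these three events and the event of Lemma 1 all hold. Assume they do. By Lemma 2 and events 1 and 2, there are more than $m$ relevant pulls.

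Let $t$ be the time of the $i$-th relevant pull, where $m/2<i\le m$. By event 3, all of $S(u+1)$ is cleared before $t$, so $J_t>u$. By Lemma 2 and event 1, $J_t<u+2b$. All earlier pulls in $P(J_t)$ were relevant, so there are fewer than $m$ of them. Lemma 1 gives $c_t=\eta$.

Thus, with probability at least $1/2$, the controller pays at least $\eta m/2>\rho$ while $J_t$ lies in the segment. The $n/b$ segments are disjoint, so $Com(T)\ge\rho n/(2b)$. The theorem follows from (2). $\Box$

### A.1 Proof of Lemma 1

Except with probability $kT^2/Z$, no tag coordinate takes the same value twice. By Fact 2 and Ville's inequality, the following two statements hold at all times, except with probability $5n/T^2$:

- every model's reward likelihood ratio against $F$ is at most $T^2$;
- that of $M_{j,\theta}$ is at least $T^{-2}/2$ while $P(j)$ has been pulled at most $m$ times.

The failure probabilities sum to at most $1/T$.

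An active coordinate contributes the factor $\kappa=1-\xi+\xi Z\ge T^5$ if it equals $\theta_i$, and $1-\xi$ otherwise. Take $j=J_t$ with $t\ge2$. Arm $j$ has been silent, and every coordinate has been active at least once. Choosing $\theta$ to match the observed values gives a likelihood ratio of at least $\kappa^kT^{-2}/8$.

For $j>J_t$, some coordinate has never been active, so the ratio is at most $\kappa^{k-1}T^2$. The same bound holds for $F$ and for each $G_j$. Since $\kappa>8T^4$, every maximizer is some $M_{j,\theta}$ with $j\le J_t$. Such a model values arm $0$ at $1/2$ and values $a_t\in P(J_t)\subseteq P(j)$ at $1/2-\eta$. $\Box$

### A.2 Proof of Lemma 2

If $j\ge J_t$, then $j$ is cleared. Every pull of $j$ so far was forward, and $j$ covers itself.

Otherwise choose $s<t$ with $J_s\le j<J_{s+1}$. Some $u\in S(J_{s+1})$ covers $j$, and it was cleared at a time $s'\le s$. Then $u\ge j\ge J_{s'}$. Either $u>J_{s'}$, or $u=j=J_{s'}$ is odd. In both cases that pull was forward. $\Box$

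## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

Let $\varepsilon=8\rho/T$, $n=\lfloor R/\varepsilon\rfloor$ and $\eta=1/(300\rho)$. The arms are $0,\dots,n$, and $F$ has all means equal to $1/2$. For each $1\le j\le n$ we add two models in which arm $j$ has mean $0$:

- in $M_j$, the arms above $j$ have mean $1/2-\eta$;
- in $G_j$, arm $j-1$ has mean $1/2+\varepsilon$.

All other means are $1/2$.

To bound the regret, pull arms $1,2,\dots$ in order, $\lceil64\log T\rceil$ times each. At the first arm $j$ whose average is below $1/4$, commit to $j-1$. If there is none, commit to arm $0$. Some test errs with probability at most $1/T$. So the regret is $O((1+\varepsilon n)\log T)=O(R\log T)$.

Let $\beta=6\log T+1$. Each player believes the $\beta$-plausible $M_j$ of least index, or a maximizer of the likelihood if there is none. Suppose that $Reg(T)\le\rho$ under every model.

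Under $G_j$, avoiding both $j-1$ and $j$ costs regret $8\rho$, so it has probability at most $1/8$. It has the same probability under $F$. Hence, under $F$, at least $\frac78\lfloor n/2\rfloor$ of the arms $1,\dots,n$ are pulled in expectation.

Let $O_j$ be the event that $\lceil\eta^{-2}\rceil$ pulls above $j$ occur before any pull of $j$. Under $M_j$ it costs regret at least $1/\eta$, so it has probability at most $1/300$. Fact 2 gives $\Pr_F[O_j]\le1/10$.

By Ville's inequality and Fact 2, the following holds under $F$ with probability at least $1-1/T$. All likelihood ratios against $F$ stay below $T^3$. Moreover, if $O_j$ fails, then the ratio of $M_j$ just before the first pull of $j$ is at least $T^{-3}/e$. At that time the player believes some $M_{j'}$ with $j'\le j$, so the pull costs at least $\eta$. Therefore
$$Com(T)\ge\eta\left(\tfrac78\lfloor n/2\rfloor-\tfrac n{10}-1\right)=\Omega(RT/\rho^2).\qquad\Box$$

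### B.2 Proof of Proposition 2

Let $\eta=d/(5\sqrt T)$. The arms are $0,\dots,d$. The feedback is a Bernoulli reward and an independent tag in $\{1,\dots,\lceil Te^{2d}\rceil\}$.

In $F$, arm $0$ has mean $1/2$, the other arms have mean $1/2-\eta$, and tags are uniform. In $M_{j,\theta}$, arm $j\ge1$ has mean $1/2+\eta$ instead. Its tags, on every arm, are set to $\theta$ with probability $1/T$ and are uniform otherwise.

UCB1 has regret at most $\sum_{a:\Delta(a)>0}\big(8\log T/\Delta(a)+5\Delta(a)\big)$ (Auer et al., 2002, Theorem 1). Here this is $O(\sqrt T\log T)$.

Under $F$, by Fact 2, with probability at least $3/4$ every $M_{j,\theta}$ always has reward likelihood ratio at least $e^{-22\eta^2n_j}/(4d)$, where $n_j$ counts the pulls of $j$. At any time, some $j\ge1$ has $n_j\le T/d$. Taking $\theta$ to be the first tag gives a full likelihood ratio of at least
$$\frac{e^{2d}}4\cdot\frac{e^{-d}}{4d}>1.$$
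So no player after the first believes $F$. Pulling arm $0$ then costs compensation $\eta$, and pulling any other arm costs regret $\eta$. The total is at least $\frac34\eta(T-1)$. $\Box$

## C Proof of Theorem 2

Let $e_t=\sum_M\pi_t(M)\Delta_M(a_t)$, and let $\nu$ be the number of runs.

First suppose the true model is drawn from $\pi$. Then $e_t$ is the conditional expectation of the regret at step $t$. So, given the past at the start of a run, the sum of $e_t$ over the run has expectation at most $R$. By Markov's inequality, the run is restarted with conditional probability at most $1/2$. Thus $\Pr[\nu>i]\le2^{-i}$.

For a fixed $F$, it follows that $\Pr_F[\nu>i]\le2^{-i}/\pi(F)$. Hence $\mathbb E_F\nu\le3+\log_2(1/\pi(F))$. Each run has conditional expected regret at most $R$. By Fact 1, its compensation is at most $2R+1$. $\Box$

## D Proof of Theorem 3

Let the policy continue past time $T$ for the analysis. Define
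$$\Phi_t(M)=\sqrt{\frac{\mathcal L_t(M)}{\mathcal L_t(F)}},\qquad I_t(M)=\sum_{s<t}d_{p_s}(M,F),\qquad\mathcal U_t=\{M:I_t(M)\le L\}.$$
The sets $\mathcal U_t$ decrease with $t$. Given the past, $\Phi_{t+1}(M)$ has expectation $\Phi_t(M)(1-d_{p_t}(M,F))$. So $\Phi_t(M)e^{I_t(M)}$ is a supermartingale.

Put $\gamma=\log(|\mathcal M|T)\le L/2$. Let $\mathcal E_1$ be the event that $\Phi_t(M)e^{I_t(M)}\le e^\gamma$ for all $t$ and $M$. It has probability at least $1-1/T$, and on it
$$F\in\mathcal C_t\subseteq\mathcal U_t\quad\text{for all }t.\tag{5}$$
Together with Fact 1, this gives, for any policy,
$$Reg(T)+Com(T)\le2\,\mathbb E\sum_{t\le T}\chi_t+1.\tag{6}$$

**Lemma 3.** *If $Q$ is the median of $w$, then for every $p$,*
$$w\{N:d_p(N,F)\ge d_p(Q,F)/9\}\ge1/4.$$

Now consider a simulation of $\mathsf A$ on $Q$, with arms $a_s$ and feedbacks $y_s$. For a model $M$, let
$$\Lambda_s=\prod_{q\le s}\sqrt{M_{a_q}(y_q)/Q_{a_q}(y_q)}.$$
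The run *leaves* $M$ at the first $s$ with $\Lambda_s\notin[1/2,2]$.

**Lemma 4.** *Stop the run at a time $\tau\le T$. Whether step $s$ is included may depend on the earlier steps, on $a_s$, and on independent randomness. Let $H=\sum_{s\le\tau}h^2(M_{a_s},Q_{a_s})$. Let $X$ be the sum of $\Delta_M(a_s)$ over the steps $s\le\tau$ before which the run has not left $M$. Then*
$$\mathbb EX\le4R,\qquad\Pr[\text{the run leaves }M\text{ by }\tau]\le16\,\mathbb EH.$$

We also need a deterministic bound. Take any list of at most $n$ arms. Let $S$ be its deviation, let $G$ be the sum of $\Delta_M$ over it, and let $H$ be the sum of $h^2(M_a,Q_a)$ over it. The triangle inequality, (1) and Cauchy–Schwarz give
$$|G-S|\le n|\mu_M^*-v|+\sum|\mu_M-\mu_Q|,\qquad\sum|\mu_M-\mu_Q|\le3\sqrt{nH}.\tag{7}$$

Write $\Gamma_n=R+\sqrt n$. In a phase of stage $n$, call $M$ *localized* if $n|\mu_M^*-v|\le128\Gamma_n$. Let $\ell\in[1,n]$ be the expected length of the simulation in line 2.

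**Lemma 5.** *Let $n\le T$, and let $M$ and $N$ be localized, not necessarily distinct.*

*(a) $\Delta_M(p)\le289\Gamma_n/\ell+3\sqrt{d_p(M,Q)}$.*

*(b) If $\ell d_p(M,Q)$ and $\ell d_p(N,Q)$ are at most $1/200$, then $\ell\ge3n/4$ and $n|\mu_M^*-\mu_N^*|\le32\Gamma_n$.*

**Counting phases.** Let $c_1=1/800$. For a phase, put
$$x=d_p(F,Q),\qquad s^*=\min\{n,\lceil c_1/x\rceil\}.$$
Call the phase *accurate* if $nx\le c_1$, in which case $s^*=n$. Otherwise $s^*x\ge c_1$. Call the phase *short* if it lasts fewer than $s^*$ steps.

Let $Z_t=\sum_M\Phi_t(M)$. This is a supermartingale with $Z_1=|\mathcal M|$ and $Z_t\ge1$, and $w_t(M)=\Phi_t(M)/Z_t$. Consider an inaccurate phase that starts at time $t$, and let $t'$ be the start of the next phase. Optional stopping for $\Phi e^I$ and Lemma 3 give
$$\mathbb E\big[Z_{t'}\,\mathbb I[\text{not short}]\mid\text{past}\big]\le Z_t\sum_Mw_t(M)e^{-s^*d_p(M,F)}\le Z_t\Big(\tfrac34+\tfrac14e^{-c_1/9}\Big)\le Z_te^{-1/30000}.$$
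Let $\nu$ count the inaccurate phases completed so far. Then $Z\,e^{\nu/30000}\,\mathbb I[\text{no short phase so far}]$ is a supermartingale along the phase boundaries.

Hence there is an event $\mathcal E_2$ of probability at least $1-1/T$ with the following property: as long as no phase has been short, $\nu\le30000\gamma\le K/2$.

**Induction over stages.** We claim that on $\mathcal E_1\cap\mathcal E_2$, every stage $n\le T$ has no short phase and lasts at least $Kn/2$ steps, and that at its end
$$n|\mu_M^*-\mu_F^*|\le32\Gamma_n\quad\text{for all }M\in\mathcal U_t.\tag{8}$$

Assume this for the earlier stages. By (5), and by (8) for stage $n/2$, every member of $\mathcal U_t$ is localized throughout stage $n$. For $n=1$ this is automatic.

Fix a phase of the stage. We first note that $s^*\le2\ell$. If $\ell x\le1/200$, this follows from Lemma 5(b). Otherwise $s^*\le1+c_1/x\le1+\ell/4$.

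After $s$ steps of the phase, where $1\le s<s^*$, we have $sx\le c_1$. So every $M\in\mathcal U_t$ satisfies $d_p(M,Q)\le2(L+c_1)/s\le3L/s$. By Lemma 5(a), the certificates of the first $s^*$ steps sum to at most
$$1+578\Gamma_n+6\sqrt{3Ln}\le b_n.$$
Thus the phase is not short.

It follows that at least $K/2$ phases of the stage are accurate, and each of them lasts $n$ steps. Let $M\in\mathcal U_t$ at the end of the stage. In one of these phases, $nd_p(M,F)\le2L/K\le c_1$. In that phase $\ell d_p(M,Q)\le4c_1=1/200$. Lemma 5(b), applied to $M$ and $F$, gives (8). This completes the induction.

**Total cost.** If $K>T$ the theorem is trivial. Otherwise let $n_0$ be the largest power of two not exceeding $4T/K$. On $\mathcal E_1\cap\mathcal E_2$, stage $n_0$ lasts more than $T$ steps. The certificates of each phase sum to at most $b_n+1$. Summing over the stages,
$$\sum_{t\le T}\chi_t\le\sum_{n=1,2,4,\dots,n_0}K(b_n+1)=O\big(LR\log T+L\sqrt T\big).$$
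The complementary event adds at most $2$ to the expectation. Now apply (6). $\Box$

### D.1 Proof of Lemma 3

Suppose the set $\mathcal S=\{N:d_p(N,F)<d_p(Q,F)/9\}$ has weight $\sigma>3/4$. Let $\mathbb E_{\mathcal S}$ denote the $w$-average over $\mathcal S$. Fix an arm $a$ and put $z=h(Q_a,F_a)$. By the definition of $Q_a$ and the triangle inequality,
$$0\ge\sum_Nw(N)\big[h(Q_a,N_a)-h(F_a,N_a)\big]\ge\sigma\big(z-2\mathbb E_{\mathcal S}h(F_a,N_a)\big)-(1-\sigma)z.$$
So $z\le3\,\mathbb E_{\mathcal S}h(F_a,N_a)$. Squaring, applying Jensen's inequality and averaging over $a\sim p$ gives
$$d_p(Q,F)\le9\,\mathbb E_{\mathcal S}d_p(N,F)<d_p(Q,F),$$
a contradiction. $\Box$

### D.2 Proof of Lemma 4

Every step counted in $X$ has $\Lambda_{s-1}^2\ge1/4$. Since $\Lambda_{s-1}^2$ is the likelihood ratio of $M$ against $Q$,
$$\mathbb EX\le4\sum_{s\le T}\mathbb E\big[\Lambda_{s-1}^2\Delta_M(a_s)\big]\le4\,\mathbb E_M\sum_{s\le T}\Delta_M(a_s)\le4R.$$

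Let $\sigma$ be the minimum of $\tau$ and the leaving time, and write $h_s=h(M_{a_s},Q_{a_s})$. Given the past and $a_s$, the mean of $\Lambda_s$ is $\Lambda_{s-1}(1-h_s^2)$. Also $\mathbb E\Lambda_\sigma^2\le1$. Therefore
$$\mathbb E(1-\Lambda_\sigma)^2\le2(1-\mathbb E\Lambda_\sigma)=2\,\mathbb E\sum_{s\le\sigma}\Lambda_{s-1}h_s^2\le4\,\mathbb EH.$$
If the run leaves $M$, then $(1-\Lambda_\sigma)^2\ge1/4$. Markov's inequality finishes the proof. $\Box$

### D.3 Proof of Lemma 5

Apply (7) to the stopped simulation. Its deviation is at most $160\Gamma_n+1$. Moreover,
$$\mathbb EG=\ell\Delta_M(p),\qquad\mathbb E\sum|\mu_M-\mu_Q|\le3\ell\sqrt{d_p(M,Q)}.$$
This gives (a).

For (b), we have $\mathbb EH=\ell d_p(M,Q)\le1/200$. Consider the event that the run does not leave $M$, that $X\le32R$, and that $H\le1/9$. By Lemma 4 and Markov's inequality, it fails with probability at most $\frac{16}{200}+\frac18+\frac9{200}=\frac14$.

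On this event $G=X$, so (7) gives $S\le160\Gamma_n$. The run therefore has full length $n$, which shows $\ell\ge3n/4$. On the same event,
$$n\mu_M^*-\sum_s\mu_Q(a_s)\in\big[-\sqrt n,\ 32R+\sqrt n\big].$$
The corresponding event for $N$ intersects this one. Hence $n|\mu_M^*-\mu_N^*|\le32R+2\sqrt n\le32\Gamma_n$. $\Box$

## E Proof of Theorem 4

We use the notation of Appendix D. Note that $RT/(4\rho)\le Wn\le T$. Put
$$\theta=20L/\lambda\le\delta/(128L).$$

On $\mathcal E_1\cap\mathcal E_2$, the certificates in line 1 sum to $O(L^2\rho)$. After line 1, (8) shows that every $M\in\mathcal U_t$ satisfies
$$n|\mu_M^*-v|\le64\Gamma_n\le128\rho.\tag{9}$$

**Epochs.** On $\mathcal E_1$ we have $F\in\mathcal V_t\subseteq\mathcal U_t$. So there are at most $1+\log_{4/3}|\mathcal M|\le2L$ epochs.

Suppose an epoch began at $t_0$ and has not ended at time $t>t_0$. Then $\mathcal V_t$ carries more than $3/4$ of the weight that defined $Q$. Apply Lemma 3 to the average of $p_{t_0},\dots,p_{t-1}$. The set in that lemma meets $\mathcal V_t$, so $\sum_{t_0\le s<t}d_{p_s}(Q,F)\le9L$. Consequently
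$$\sum_{t_0\le s<t}d_{p_s}(M,Q)\le20L\quad\text{for all }M\in\mathcal U_t.\tag{10}$$

**The simulated runs.** Fix an epoch and a model $M$.

- Let $G_{ik}$ and $H_{ik}$ be the sums of $\Delta_M$ and of $h^2(M_a,Q_a)$ over window $k$ of run $i$.
- Let $G_k=\sum_iG_{ik}$ and $H_k=\sum_iH_{ik}$, and let $H_{\le k}=H_1+\dots+H_k$.
- Let $X_i$ be the variable of Lemma 4 for run $i$, and let $\phi_i=\min\{1,X_i/(64\rho)\}$.
- Let $E_k$ be the number of runs that have left $M$ by the end of window $k$.

Lemma 4 gives $\mathbb E\phi_i\le R/(16\rho)$. Next let $H'=H_{i1}+\dots+H_{ik}$. Apply Lemma 4 to the first $k$ windows, stopping just before the Hellinger sum exceeds $1$. This shows that run $i$ leaves $M$ within these windows with probability at most
$$16\,\mathbb E\min\{H',1\}+\Pr[H'>1]\le17\,\mathbb E\min\{H',1\}.$$

Let $\Sigma$ be a sum of independent variables in $[0,1]$. By the Chernoff bound, each of the inequalities $\Sigma\le2\mathbb E\Sigma+2L$ and $\mathbb E\Sigma\le2\Sigma+4L$ fails with probability at most $e^{-2L}$. Apply the first to $\sum_i\phi_i$ and to $E_k$, and the second to the sum of $\min\{H',1\}$ over the runs. Take a union bound over models, windows and at most $T$ epochs. We obtain an event $\mathcal E_3$, of probability at least $1-1/T$, on which always
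$$\sum_i\phi_i\le\frac{JR}{8\rho}+2L,\qquad E_k\le68H_{\le k}+138L.\tag{11}$$
The pathwise bounds below are on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

**The cost of a block.** Let $M$ satisfy (9), and let $S_{ik}$ be the deviation of window $k$ of run $i$. Since $n\le\rho^2$, (7) gives
$$|G_{ik}-S_{ik}|\le130\rho+2\rho H_{ik}.\tag{12}$$
The kill rule ensures $S_{ik}\le201\rho$. Also $G_{ik}\le X_i$ unless run $i$ has left $M$. Combining these facts with (11),
$$G_k\le331\rho\Big(\sum_i\phi_i+E_k\Big)+2\rho H_k=O\big(\rho(L+H_{\le k})\big).$$

Let $p$ be uniform on $B_k$. Then $G_k=|B_k|\Delta_M(p)$ and $H_k=|B_k|d_p(M,Q)$. Suppose $s\ge1$ steps of this block have been played, and let $M\in\mathcal U_t$. By (10), $H_{\le k-1}\le\theta$ and $d_p(M,Q)\le20L/s$. Thus
$$\chi_t=O\!\left(\frac{\rho L}{|B_k|}+\frac{\rho L}s\right).$$
The block has at most $\lambda|B_k|$ steps, and $\lambda\ge\log T$. So, within the horizon,
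$$\text{the certificates of one block sum to }O(\lambda\rho L).\tag{13}$$

**The blocks do not run out.** Suppose all blocks of an epoch have been played and the epoch has not ended. Take $M=F$. By (10), $H_{\le W}\le\theta\le1$.

By (12), a killed run has a window with $G_{ik}>68\rho$. So it has either left $F$ or has $\phi_i=1$. By (11), at most $J/8+208L\le J/2$ runs are killed. The blocks then last at least $JWn/2>T$ steps. Hence this case does not arise within the horizon.

**Compensation.** There are at most $2LW$ blocks in total. By (13),
$$\sum_{t\le T}\chi_t=O(\lambda L^2\rho W)=O\!\left(\frac{L^4RT}{\delta\rho^2}\right).$$
The failure events have total probability at most $3/T$. The first claim now follows from (6).

**Regret.** Take $M=F$. In each epoch, order the simulated steps by window, then by run, then by time. Call a step *early* if the sum of $h^2(F_a,Q_a)$ up to and including it is at most $\theta$.

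For a given run, restricting to early steps is a stopping rule allowed in Lemma 4, because the other runs are independent of it. Summing over the runs, some run leaves $F$ at an early step with probability at most $16\theta$. Let $\mathcal E_4$ be the event that this happens in none of the first $\lfloor2L\rfloor$ epochs. It fails with probability at most $32L\theta\le\delta/4$.

Consider the blocks of an epoch other than the last one begun. By (10), all their simulated steps are early. On $\mathcal E_4$, they therefore contribute at most $\lambda\sum_iX_i$ to $\bar r:=\sum_{t\le T}\Delta_F(p_t)$. The last block is covered by (13). So, on all four events,
$$\bar r\le\lambda\Xi+O(\lambda L^2\rho),\tag{14}$$
where $\Xi$ is the sum of all $X_i$ over the first $\lfloor2L\rfloor$ epochs. Lemma 4 gives $\mathbb E\Xi\le8LJR=O(L^2\rho)$. By Markov's inequality, $\Xi=O(L^2\rho/\delta)$ except with probability $\delta/4$.

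Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\,e^{r(T)-2\bar r}\le1$. So $r(T)\le2\bar r+\log T$ except with probability $1/T$. Altogether, $r(T)=O(L^4\rho/\delta^2)$ except with probability $\delta/2+4/T$. This proves the second claim when $\delta\ge8/T$. For smaller $\delta$ the claim is trivial, because $r(T)\le T$.

**Gaussian classes.** Here
$$2\log\Lambda_s=\sum_{q\le s}\big(g_q\zeta_q-g_q^2/2\big),$$
where $g_q=\mu_F(a_q)-\mu_Q(a_q)$ and the $\zeta_q$ are independent standard normals. Over the early steps of a run, (1) gives $\sum g_q^2\le9\theta$. Leaving $F$ at an early step therefore requires $|\sum g_q\zeta_q|\ge1$.

By Ville's inequality for the Gaussian exponential martingale, this has probability at most $2e^{-1/(18\theta)}\le2e^{-7L}$. So $\mathcal E_4$ fails with probability at most $4LJe^{-7L}\le1/T$. Taking expectations in (14) with $\delta=1/2$ gives $Reg(T)=\mathbb E\bar r=O(L^4\rho)$. $\Box$
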